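# Sharp Exponents for Top-$b$ Policy Iteration on Deterministic MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a discounted Markov Decision Process (MDP) with $n$ states and $m$ actions, we consider Top-$b$-PI, the variant of Policy Iteration (PI) that switches the $b$ states with the largest positive advantages. It is Simplex-PI when $b=1$ and Howard's PI when $b=n$. Scherrer bounded the number of iterations of Simplex-PI independently of the discount factor, in terms of a transience time $\tau_t$ and a recurrence time $\tau_r$. He identified interference between simultaneous switches as the obstacle to going further. We determine the cost of this interference.

Our main result is a family of deterministic MDPs, with discount factors close to $1$, on which Top-$b$-PI needs $\Omega(n^{b-14})$ iterations for every fixed $b\ge16$. Conversely, it stops after $\tilde O(n^bm^2\tau_r(1+n^2\tau_t))$ iterations on every MDP. On deterministic MDPs with at most $n^2$ actions, the worst case is therefore $n^{b+O(1)}$ for fixed $b$, where the $O(1)$ is absolute. We also show that it is $\binom nb^{1+o(1)}$ whenever $b\to\infty$ and $b=o(n)$. Finally, the upper bound holds for Howard's PI with $n^b$ replaced by $n2^\kappa$, where $\kappa$ counts the states that are recurrent for one policy and transient for another.

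## 1 Introduction

We work with an MDP that has $n$ states, $m$ actions in total, and a discount factor $\gamma\in(0,1)$. Each action belongs to one state and specifies a reward and a distribution of the next state. The MDP is **deterministic** if all these distributions are point masses.

A **policy** $\pi$ selects one action per state. This gives a reward vector $r_\pi$, a stochastic matrix $P_\pi$, and an operator $T_\pi v=r_\pi+\gamma P_\pi v$, whose fixed point $v_\pi$ is the **value** of $\pi$. We use the notation of Scherrer (2016) for the **advantages**:
$$a_\pi^{\pi'}=T_{\pi'}v_\pi-v_\pi,\qquad a_\pi=\max_{\pi'}a_\pi^{\pi'}.$$
A state $i$ is **switchable** if $a_\pi(i)>0$. To switch it is to give it an action that attains this maximum. A policy is optimal exactly when no state is switchable. We shall use the following standard facts (Puterman, 1994; Scherrer, 2016).

**Lemma 1.** *For all policies $\pi$ and $\pi'$,*
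$$v_{\pi'}-v_\pi=(I-\gamma P_{\pi'})^{-1}a_\pi^{\pi'}=(I-\gamma P_\pi)^{-1}(-a_{\pi'}^\pi).$$
*In particular, if $\pi'$ is obtained from $\pi$ by switching some states, then $v_{\pi'}-v_\pi\ge a_\pi^{\pi'}\ge0$.*

PI builds $\pi_{k+1}$ from $\pi_k$ by switching a non-empty set of switchable states. **Simplex-PI** takes one state of maximal advantage, and **Howard's PI** takes all switchable states. This paper is about the family that joins them. Given $1\le b\le n$, **Top-$b$-PI** takes the $b$ switchable states with the largest advantages, or all of them if there are fewer than $b$. Ties are broken arbitrarily.

Our aim is to find how the number of iterations grows with $b$ when $\gamma$ is unrestricted. Section 2 recalls earlier results and states our upper bounds. Section 3 states the lower bound, which is the main result. The proofs occupy Sections 4–7. Logarithms are natural, and $\tilde O$ hides factors polylogarithmic in $n$, $\tau_t$ and $\tau_r$.

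## 2 Upper bounds that do not depend on $\gamma$

The starting point is the deterministic case.

**Theorem 1 (Post and Ye, 2015).** *On a deterministic MDP, Simplex-PI makes $O(n^3m^2\log^2n)$ iterations.*

Hansen, Kaplan and Zwick (2014) saved a factor $n$. Scherrer extended Theorem 1 to stochastic MDPs by means of two parameters.

**Definition 1 (Scherrer, 2016).** Start the chain of a policy from the uniform distribution. Let $\tau_t$ be the largest expected number of visits to a transient state, and let $1/\tau_r$ be the smallest long-run frequency of a recurrent state. Both extrema are over all policies and states.

A deterministic MDP has $\tau_t\le1$ and $\tau_r\le n$.

**Theorem 2 (Scherrer, 2016).** *Simplex-PI makes $\tilde O(nm^2\tau_r(1+n^2\tau_t))$ iterations.*

The term $1$ is there to cover MDPs without transient states. The proof shows that recurrent classes are created often, and that each creation removes a good fraction of the distance to the optimal value. Scherrer observed that the second step breaks down when several states are switched together, and asked whether a similar theorem holds for Howard's PI. The answer is now known to be negative.

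**Theorem 3 (Zhong and Ye, 2026).** *There are deterministic MDPs with at most two actions per state on which Howard's PI makes $2^{\Omega(n)}$ iterations.*

Qiao, Xu, Wang and Yao (2026) recover a polynomial bound on deterministic MDPs by changing the algorithm: they veto certain switches that would create cycles. Without any veto, we have the following extension of Theorem 2. Write
$$\Lambda_b=\sum_{j=1}^b j\binom nj\le\min\{n^b,\ b(en/b)^b\}.$$

**Theorem 4 (Proof in Section 4).** *On every MDP, Top-$b$-PI makes $\tilde O(\Lambda_b\,m^2\tau_r(1+n^2\tau_t))$ iterations.*

Scherrer also proved that Howard's PI is polynomial in $n,m,\tau_t,\tau_r$ if each state is either transient for all policies or recurrent for all policies. Let $\kappa$ be the number of states that violate this assumption.

**Theorem 5 (Proof in Section 4).** *For every $b$, and in particular for Howard's PI, the number of iterations is $\tilde O(2^\kappa nm^2\tau_r(1+n^2\tau_t))$.*

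Thus $O(\log n)$ exceptional states can be tolerated. By Theorem 3, an exponential dependence on $\kappa$ is unavoidable.

## 3 Can the exponent be improved?

Applied to an MDP with at most $b$ states, Theorem 3 gives a lower bound $2^{\Omega(b)}$ for Top-$b$-PI. This leaves room for a bound $2^{O(b)}\mathrm{poly}(n,m)$, or for $n^{cb+O(1)}$ with some $c<1$. Our main result excludes both.

**Theorem 6 (Proof in Sections 5 and 6).** *There is an absolute constant $c_0$ with the following property. Let $w,N\ge2$, $q\ge1$ and $b\ge(w+5)q+9$ be integers. There exist a deterministic MDP with $n\le c_0w^2bN$ states and at most $n^2$ actions, and an initial policy, such that for all $\gamma$ sufficiently close to $1$, Top-$b$-PI makes at least $N^{wq}$ iterations, however ties are broken.*

Let $\mathcal I(n,b)$ be the largest number of iterations of Top-$b$-PI on deterministic MDPs with at most $n$ states and at most $n^2$ actions, over all discount factors and initial policies.

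**Corollary 1 (Proof in Section 7).**

1. *For fixed $b\ge16$, we have $\mathcal I(n,b)=\Omega(n^{b-14})$ and $\mathcal I(n,b)=\tilde O(n^{b+7})$.*
2. *If $b\to\infty$ and $b=o(n)$, then $\mathcal I(n,b)=\binom nb^{1+o(1)}$.*

Here is the idea for $q=1$. The reward of the current cycle encodes a counter with $w$ digits in base $N$. A new cycle is closed by a switch of tiny advantage, so every switch of larger advantage is made at the same moment. Each digit must therefore absorb a switch without changing. If the old and new cycles held separate copies of the counter, each digit would absorb two switches, and the exponent would be about $b/2$.

We use instead a window of $w$ stages that slides around a ring of $w+2$ stages. Consecutive cycles share all their digits but one, so nearly all of the $b$ switches protect distinct digits. The next value of the counter is computed by the selection rule itself, in states whose advantage is zero when the cycle is closed.

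**Remark 1.** Several ingredients have precedents. Zhong and Ye (2026) store a counter in the reward of a deterministic cycle, using two copies of the counter, alternative paths of equal length, and the limit $\gamma\to1$. Chains of states that delay an improvement go back to Friedmann (2009) and Fearnley (2010). Fearnley and Savani (2015) use the order of the advantages to run a clocked computation. The sliding window and the counter of Section 5 are what produce the sharp exponent.

**Remark 2.** Theorem 6 concerns the top-$b$ rule only, and its discount factor depends on the instance. We do not determine the additive constant in the exponent, nor the growth rate when $b$ is proportional to $n$.

## 4 A general bound for Top-$b$-PI (Proofs of Theorems 4 and 5)

We follow the two-part plan of Post and Ye (2015) and Scherrer (2016). A **class** is a recurrent class of a policy together with the actions used on it. It is **created** at iteration $k$ if it is a class of $\pi_{k+1}$ but not of $\pi_k$. We abbreviate $v_k=v_{\pi_k}$ and $a_k=a_{\pi_k}$.

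### 4.1 Part 1: The set of classes changes often

This part is essentially Scherrer's argument. As Qiao et al. (2026) note in the deterministic case, it only requires that a state of maximal advantage be switched.

**Lemma 2.** *Let $H=\max(1,n^2\tau_t)$. At most $m(1+H\log H)$ consecutive policies can have the same set of classes.*

*Proof.* Let $\pi$ be one of these policies, and let $y$ be a vector that vanishes on their recurrent states. Then
$$\mathbf 1^T(I-\gamma P_\pi)^{-1}y\le H\max_i y(i),\tag{1}$$
because the coefficient of $y(i)$ lies in $[0,n\tau_t]$ when $i$ is transient.

Let $\pi_\dagger$ be the last of these policies. Put $\Phi_k=\mathbf 1^T(v_{\pi_\dagger}-v_k)$ and $\rho_k=\max_i(-a^{\pi_k}_{\pi_\dagger}(i))$. Both $a_{\pi_k}^{\pi_\dagger}$ and $a^{\pi_k}_{\pi_\dagger}$ vanish on the recurrent states. Hence, for $\pi_k\ne\pi_\dagger$,
$$
\begin{aligned}
0<\Phi_k&\le H\min(\|a_k\|_\infty,\rho_k) &&\{\text{Lemma 1 and (1)}\}\\
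\Phi_k-\Phi_{k+1}&\ge\|a_k\|_\infty &&\{\text{Lemma 1}\}\\
\rho_k&\le\Phi_k &&\{-a^{\pi_k}_{\pi_\dagger}=(I-\gamma P_{\pi_k})(v_{\pi_\dagger}-v_k)\}.
\end{aligned}
$$
With $\ell=1+\lfloor H\log H\rfloor$, this gives $\rho_{k+\ell}\le H(1-1/H)^\ell\rho_k<\rho_k$ whenever $\pi_{k+\ell}$ is still among the policies considered. Each $\rho_k$ is minus the advantage of some action with respect to $\pi_\dagger$, so it takes at most $m$ values. ∎

### 4.2 Part 2: Few classes are created

A new class need not bring much progress towards the optimal value. We show that it brings progress in a suitable sub-MDP.

Let $B$ be a set of states and let $s\in B$. The creation of a class $C$ at iteration $k$ **has label** $(B,s)$ if $s\in C\subseteq B$, the state $s$ is switched, and $a_k(s)=\max_{i\in B}a_k(i)$.

**Lemma 3.** *At most $2m(1+\tau_r\log\tau_r)$ creations have a given label.*

*Proof.* Let $C_1,C_2,\dots$ be the classes created with label $(B,s)$. They all contain $s$, so they are created at distinct iterations $k_1<k_2<\cdots$. Their states and actions together form an MDP whose states lie in $B$. Let $\bar v$ be its optimal value and $\bar\pi$ an optimal policy for it.

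The *gap* of an action of this MDP is minus its advantage with respect to $\bar\pi$, and is non-negative. Let $\rho_j$ be the largest gap in $C_j$, and put
$$\delta_j=a_{k_j}(s),\qquad e_j^-=(1-\gamma)(\bar v-v_{k_j})(s),\qquad e_j^+=(1-\gamma)(\bar v-v_{k_j+1})(s).$$
All advantages on $B$ are at most $\delta_j$ at iteration $k_j$. Thus, on the states of the sub-MDP,
$$(1-\gamma)(\bar v-v_{k_j})=(1-\gamma)(I-\gamma P_{\bar\pi})^{-1}(T_{\bar\pi}v_{k_j}-v_{k_j})\le\delta_j.\tag{2}$$

Let $P$ be the transition matrix of $C_j$, let $\mu$ be its stationary distribution, and let $G=(1-\gamma)(I-\gamma P)^{-1}$. The matrix $G$ is stochastic and $\mu^TG=\mu^T$. Conditioning on the first visit to $i$ gives $G(i',i)\le G(i,i)$. Therefore $G(i,i)\ge\mu(i)\ge1/\tau_r$.

On $C_j$, the vector $(1-\gamma)(\bar v-v_{k_j+1})$ equals $G$ times the vector of gaps. This yields $0\le e_j^+\le\rho_j$. At the state of largest gap, together with (2) and $v_{k_j+1}\ge v_{k_j}$, it also yields $\rho_j\le\tau_r\delta_j$.

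Lemma 1 gives $e_j^--e_j^+\ge G(s,s)\delta_j\ge\delta_j/\tau_r$, while (2) gives $e_j^-\le\delta_j$. Combining these facts with the monotonicity of the values,
$$e_j^->0,\qquad \rho_j\le\tau_r^2e_j^-,\qquad e_j^+\le(1-1/\tau_r)e_j^-,\qquad e_{j+1}^-\le e_j^+\le\rho_j.$$
Take $\ell=2+\lfloor2\tau_r\log\tau_r\rfloor$. If $C_{j+\ell}$ exists, then $\rho_j>0$ and
$$\rho_{j+\ell}\le\tau_r^2(1-1/\tau_r)^{\ell-1}\rho_j<\rho_j.$$
There are at most $m$ distinct gaps, hence at most $m\ell$ creations. ∎

It remains to count labels. A class $C$ created at iteration $k$ contains a switched state. Since the switched states have the largest advantages, the maximum of $a_k$ on $C$ is attained at a switched state $s$.

- For Theorem 4, take $B=\{i:a_k(i)\le a_k(s)\}$. Every state outside $B$ is switched, so there are at most $b-1$ of them. Thus $\Lambda_b$ labels suffice.
- For Theorem 5, take $B=C$. Suppose that two classes $C,C'$ contain $s$, and let $i\in C\setminus C'$. A policy that follows $C'$ on $C'$, and $C$ on the rest of $C$, makes $i$ transient. So the state sets of $C$ and $C'$ differ only in exceptional states, and $n2^\kappa$ labels suffice.

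If $\Lambda$ labels suffice, at most $Q=2m\Lambda(1+\tau_r\log\tau_r)$ classes are created, and at most $Q+n$ disappear. By Lemma 2, the run has at most $(2Q+n+1)\,m(1+H\log H)$ policies. Both theorems follow. ∎

## 5 A counter driven by priorities (First step towards Theorem 6)

Fix $w,q,N,b$ as in Theorem 6, and let $d=wq$. We first run a counter with $d$ digits in base $N$ using a single operation: replace a set of vertices of a directed graph by its $d+1$ successors of highest priority.

The vertices, called **cells**, are of three kinds:

- *digit cells* $(\theta,j,\nu,\epsilon)$, with $0\le\theta<w$, $0\le j<d$, $0\le\nu<N$ and $\epsilon\in\{0,1\}$;
- *blanks* $*_\theta$, with $0\le\theta\le w-2$;
- *pointers* $[j,\nu]$, with $0\le j<d$ and $1\le\nu<N$.

The arcs are the following, whenever both ends exist:
$$
\begin{gathered}
(\theta,j,\nu,\epsilon)\to(\theta+1,j,\nu,\epsilon),\qquad *_\theta\to *_{\theta+1},\\
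(w-2,j,\nu,\epsilon)\to[j,\nu],\qquad (w-1,j,\nu,\epsilon)\to(0,j,\nu,0),\\
[j,\nu]\to *_0,\qquad [j,\nu]\to(0,j,\nu-1,0),\qquad [j,\nu]\to(0,i,N-1,1)\quad(i<j).
\end{gathered}
$$
Give the cells distinct priorities $\mathrm{pr}(c)\in(0,1)$ compatible with this order, highest first:

1. the blanks and the digit cells with $\epsilon=1$;
2. the digit cells with $\epsilon=0$, by decreasing $j$ and then by increasing $\nu$;
3. the pointers, by increasing $j$.

For $0\le t<w(N^d-1)$, put $\theta=t\bmod w$ and $x=N^d-1-\lfloor t/w\rfloor\ge1$. Write $x=\sum_j\nu_jN^j$ in base $N$, and let $\epsilon_j=1$ exactly when $\nu_0=\dots=\nu_j=N-1$. Let $j^*$ be the least index with $\nu_{j^*}\ne0$.

Define $Z_t$ to consist of the $d$ cells $(\theta,j,\nu_j,\epsilon_j)$ and one more cell. The extra cell is $*_\theta$ if $\theta\le w-2$, and $[j^*,\nu_{j^*}]$ if $\theta=w-1$.

**Lemma 4.** *$Z_{t+1}$ consists of the $d+1$ successors of $Z_t$ of highest priority. Each of them has exactly one predecessor in $Z_t$.*

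*Proof.* If $\theta<w-2$, the successors are exactly $Z_{t+1}$. If $\theta=w-2$, they are $d$ digit cells and the pointers of the non-zero digits, of which the one with least index is kept.

If $\theta=w-1$, the first $d+1$ successors are $*_0$, the cells $(0,i,N-1,1)$ for $i<j^*$, the cells $(0,j,\nu_j,0)$ for $j>j^*$, and $(0,j^*,\nu_{j^*}-1,0)$. These encode $x-1$. In each case the uniqueness of the predecessor is read off the list of arcs. ∎

A digit cell $c=(\theta,j,\nu,\epsilon)$ is an **output** if $\theta=\lfloor j/q\rfloor$. Its **index** is then $\iota=j-\theta q+1\in\{1,\dots,q\}$. The set $O_t$ of outputs in $Z_t$ has exactly one cell of each index. We give each output two positive **penalties**:
$$\phi(c)=1+\nu N^j,\qquad 
\psi(c)=\begin{cases}\phi(c)&\text{if }\iota<q,\\ \phi(c)+N^d-\epsilon N^{j+1}-\theta/w&\text{if }\iota=q.\end{cases}$$
Finally, let
$$F_t=\sum_{c\in O_t}\psi(c)+\sum_{i=1}^{w-1}\ \sum_{c\in O_{t-i}}\phi(c).$$

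**Lemma 5.** *For $w\le t<w(N^d-1)$, we have $F_t=d+2N^d-1-t/w$.*

*Proof.* Let $J=(\theta+1)q$. The outputs in the sum carry digits $0,\dots,J-1$ of $x$ and digits $J,\dots,d-1$ of $x+1$. Adding $1$ to $x$ sends a carry into position $J$ exactly when $\epsilon_{J-1}=1$. This does not happen for $J=d$, since $t\ge w$. So the terms $\nu N^j$ add up to $x+\epsilon_{J-1}N^J$, and $F_t=d+N^d+x-\theta/w$. ∎

## 6 A lower bound for Top-$b$-PI (Proof of Theorem 6)

### 6.1 Part 1: The MDP

Let $R=w+2$ and $\Delta=400q$. Let $\eta\ge0$ be a parameter, which will eventually be small and positive.

The MDP is a ring of $R$ identical **stages**. We index the stages by all integers, with the convention that $\xi_s$ and $\xi_{s+R}$ are the same state. Actions are described by **nominal rewards**. An action from $\xi_s$ to $\xi'_{s'}$ with nominal reward $\rho$ has actual reward
$$\rho+(s-s')\Delta/R.$$

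Stage $s$ contains:

- a **junction** $z_s^0$ and six **line states** $z_s^1,\dots,z_s^6$;
- a state $c_s$ for each cell $c$;
- a **main track** and an **entry track**, whose first states are denoted $M_s$ and $E_s$;
- some **relays**, two of which are denoted $U_s$ and $V_s$.

**Tracks.** A track is the concatenation of sections $q,q-1,\dots,1$, and ends at $z_s^6$. Section $\iota$ is a concatenation of **gadgets**, one for each output $c$ of index $\iota$. The *end* of a gadget or section is the first state of whatever follows it.

A gadget starts with a **gate** and has **chain states** $y^0,\dots,y^\lambda$. It also has a side path of $\lambda+1$ states, each with a single action of reward $0$, which leads to the end of the gadget. In the main track, $\lambda=w$ and the gadget's penalty is $\phi(c)$. In the entry track, $\lambda=1$ and the penalty is $\psi(c)$.

| State | Action | Target | Nominal reward |
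|---|---|---|---|
| $z_s^0$ | link | $M_{s-1}$ | $0$ |
| | chord | $E_{s+w-1}$ | $0$ |
| $z_s^i$, $1\le i\le 6$ | link | $z_s^{i-1}$ | $0$ |
| | cut | $z_{s-1}^4$ | $i-\Delta$ |
| $c_s$ | rest | $U_s$ | $0$ |
| | mark | $V_s$ | $0$ |
| | read, one per arc $c'\to c$ | $c'_{s-1}$ | $30-\Delta+\mathrm{pr}(c)$ |
| gate | enter | $y^\lambda$ | $0$ |
| | detour | start of the side path | $-\eta\cdot\text{penalty}$ |
| | read | $c_s$ | $10-80\iota$ |
| $y^i$ | pass | $y^{i-1}$, or the gadget's end if $i=0$ | $0$ |
| | skip, if $i\ge1$ | the section's end | $-1/i$ |
| | read | $c_s$ | $8-80\iota$ |

Crossing a gadget takes $\lambda+2$ transitions, whether by the chain or by the side path.

**Relays.** Number the line states consecutively by $u_{6s+i-5}=z_s^i$ for $1\le i\le6$. Each action of a relay of stage $s$ has an *offset* $e$ and leads to $u_{6s+e}$. The nominal rewards of $U_s$ and $V_s$ are:

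| Offset | $-4$ | $-3$ | $-2$ | $-1$ | $0$ | $3$ |
|---|---|---|---|---|---|---|
| $U_s$ | $30-\Delta$ | $60-\Delta$ | $70-\Delta$ | $-300q$ | $-20$ | $0$ |
| $V_s$ | $40-\Delta$ | $60-\Delta$ | $70-\Delta$ | $-200q$ | $-10$ | no action |

The other relays are **fillers**, whose role is to bring the number of switches to exactly $b$. Put
$$(\beta_0,\dots,\beta_5)=(d+5q+3,\ d+5q+1,\ d+4,\ d+5,\ d+4,\ d+3q+11).$$
All these numbers lie in $[d+4,b]$. For each integer $j$ with $d+4<j\le b$, the stage has a filler whose offsets are the $p\in\{0,\dots,5\}$ with $\beta_p<j$. Offset $0$ has nominal reward $-200$, and offset $p\ge1$ has nominal reward $30(p-5)$. Every filler has offsets $2$ and $4$, and exactly $b-\beta_p$ fillers have offset $p$.

**Size.** There are $O(wdN)$ cells and $2dN$ outputs, and a gadget has $O(w)$ states. The MDP therefore has $O(w^2bN)$ states. No two actions have the same source and target, so $m\le n^2$.

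### 6.2 Part 2: The sequence of policies

We define a policy $\pi_{t,p}$ for each **phase** $t\ge w+1$ and **step** $p\in\{0,\dots,5\}$, as long as the sets $Z_s$ involved exist. Write $K=6t+p$. We describe the policy on the $R$ stages $t-w,\dots,t+1$.

- The junction $z^0_{t-w}$ takes its chord. The other junctions link.
- The line state $u_\sigma$ links if $\sigma\le K$, and cuts otherwise.
- A relay takes its last action whose target $u_\sigma$ has $\sigma<K$. If there is none, it takes its last action. Here actions are ordered by offset.
- In stage $t$, the cells of $Z_t$ mark if $p\le4$. In stage $t+1$, the cells of $Z_{t+1}$ read their predecessor in $Z_t$ if $p=3$, and mark if $p\ge4$. All other cells rest.
- A gadget of stage $s\le t$ is **active** if its output belongs to $O_s$. The active gadgets of stage $t$ are *idle* if $p=0$, *reading* if $p=1$, and of *age* $0$ if $p\ge2$. Those of stage $s<t$ have age $t-s$. All other gadgets are idle.

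In an **idle** gadget, the gate enters and the chain states pass. In a **reading** gadget, the gate and the chain states all read. At **age** $a\le\lambda$, the gate takes the detour, and $y^i$ skips if $i>a$ and passes otherwise. An age greater than $\lambda$ means idle.

Under $\pi_{t,p}$, every path reaches $z^0_{t-w}$. Indeed, links and tracks lead towards lower stages. Cuts lead to the linking states $z^4_{t-1}$ or $z^4_t$. Reading gadgets lead through a marked cell and $V_t$ to the linking state $z^5_t$. Cells lead to relays, possibly through one marked cell, and relays lead to line states.

So there is a single cycle, which we call $\Gamma_{t-1}$. It takes the chord of $z^0_{t-w}$, then crosses the entry track of stage $t-1$ and the main tracks of stages $t-2,\dots,t-w$, each followed by its line. It takes the detour in exactly the active gadgets of these tracks. Its length $L$ does not depend on $t$, and its total reward is $-\eta F_{t-1}$.

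The *successor* of $\pi_{t,p}$ is $\pi_{t,p+1}$, where $\pi_{t,6}$ means $\pi_{t+1,0}$. A state **moves** if its action differs in the successor. At each step, $u_{K+1}$ moves to its link, and $b-\beta_p$ fillers of stage $t$ move. The remaining moves are:

| $p$ | Moves other than relays | Relays that move |
|---|---|---|
| 0 | the $(w+5)q$ gates and chain states of the active gadgets of stage $t$ read | $U_t,V_t$ |
| 1 | the same states take their actions of age $0$ | none |
| 2 | the $d+1$ cells of $Z_{t+1}$ in stage $t+1$ read | $U_{t+1},V_{t+1}$ |
| 3 | the same cells mark | $U_{t+1},V_{t+1},U_t$ |
| 4 | the $d+1$ cells of $Z_t$ in stage $t$ rest | $U_{t+1},V_{t+1}$ |
| 5 | $z^0_{t-w}$ links; $z^1_{t-w},\dots,z^6_{t-w}$ cut; $z^0_{t-w+1}$ takes its chord; one state moves in each non-idle gadget | $U_{t+1},V_{t+1}$ |

At step 5, there are $(w+1)q$ non-idle gadgets in main tracks and $2q$ in entry tracks. In one of age $a<\lambda$, the state $y^{a+1}$ passes. In one of age $\lambda$, the gate enters. Adding up, **exactly $b$ states move at every step**.

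### 6.3 Part 3: The advantages when $\eta=0$ and $\gamma\to1$

If a policy has a single cycle, of mean reward $g$, then
$$v_\pi=\frac g{1-\gamma}\mathbf 1+\hat h+o(1)\qquad(\gamma\to1)$$
for a vector $\hat h$ (Puterman, 1994, Section 8.2). The advantage of an action from $i$ to $j$ with actual reward $r$ thus tends to $r-g+\hat h(j)-\hat h(i)$. We call this limit the **score** of the action. The actions in use have score $0$, and all scores are affine in $\eta$.

In this part we fix $\pi_{t,p}$ and take $\eta=0$, so that $g=0$. Define the **level** $h(\xi_s)=\hat h(\xi_s)-s\Delta/R$, shifted by a constant so that $h(z^0_{t-w})=0$. Then
$$\text{score}=\text{nominal reward}+h(\text{target})-h(\text{source}),\qquad h(\xi_{s+R})=h(\xi_s)-\Delta.\tag{3}$$

Following the actions in use gives the levels in stages $t-w,\dots,t+1$. A line state $z_s^i$ has level $0$ if it links and $i-\Delta$ if it cuts. Junctions of stages $s\le t$ have level $0$. In a stage $s<t$, the cells and $M_s,E_s,U_s$ have level $0$, and $V_s$ has level $-10$. All track states of stage $t+1$ have level $6-\Delta$. Moreover:

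| $p$ | 0 | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|
| $h(U_t)$ | $-300q$ | $-20$ | $-20$ | $-20$ | $0$ | $0$ |
| $h(V_t)$ | $-200q$ | $-10$ | $-10$ | $-10$ | $-10$ | $-10$ |
| $h(U_{t+1})+\Delta$ | $0$ | $0$ | $0$ | $30$ | $60$ | $70$ |
| $h(V_{t+1})+\Delta$ | $-5$ | $-5$ | $-5$ | $40$ | $60$ | $70$ |
| $h(M_t)=h(E_t)=h(z^0_{t+1})$ | $6-\Delta$ | $-80q$ | $0$ | $0$ | $0$ | $0$ |

We now go through all the actions not in use.

**(a) Line states.** The link of $u_{K+1}$ has score at least $320q-1$. The link of any other cutting state has score $-1$, except that of $z^1_{t+1}$ at step 0, which has score $5$.

The cut of a linking state $z^i_s$ has score $i-\Delta$ if $s>t-w$. If $s=t-w$, its score is $i+h(z^4_{t+1})$ by (3). This is negative for $p\le4$ and equals $i$ for $p=5$.

**(b) Junctions.** The link of $z^0_{t-w}$ has score $h(M_{t+1})+\Delta=6$. The chord of $z^0_{t-w+1}$ has score $h(E_t)\le0$. The other chords have negative scores, since their targets have level $6-\Delta$ for $s=t-w+2\le t$, and level $-\Delta$ for larger $s$.

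**(c) Relays.** A target $u_\sigma$ has level $0$ if $\sigma\le K$, and a level in $[-\Delta,6-\Delta]$ otherwise. The nominal rewards of a relay increase by at least $10$ from one action to the next. The last one exceeds the first by at most $\Delta-30$. So the unique best action is the last one with $\sigma\le K$, or the last action if there is none.

Consequently, a relay that does not move has only negative scores, and a relay that moves takes its unique best action. The score of the move is the difference between two consecutive rewards, except for a move to the first action. In that case it is at least $\rho_{\rm first}-\rho_{\rm last}+\Delta-6$. The scores of moving relays are therefore greater than $100q$ at step 0, and at least $80,24,20,10,10$ at steps $1,\dots,5$ respectively.

**(d) Cells.** In stages $s\le t$, reads have negative scores. For $s=t-w$ this uses (3), by which the targets have level at most $70$. In stages $s<t$, marking has score $-10$.

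In stage $t$, the only non-negative scores are these:

- for $p\le3$, the cells outside $Z_t$ can mark, with score $100q$ at step 0 and score $10$ afterwards;
- for $p=4$, the cells of $Z_t$ can rest, with score $10$.

In stage $t+1$:

- At step 0, all scores are negative.
- At steps 1 and 2, marking has score $-5$. A read of the cell $c$ has score $20+\mathrm{pr}(c)$ if its target is in $Z_t$, and $10+\mathrm{pr}(c)$ otherwise.
- At step 3, marking is the unique best action of every cell. Its score is $20-\mathrm{pr}(c)$ for $c\in Z_{t+1}$, and $10$ otherwise.
- At steps 4 and 5, reads have negative scores, and exchanging rest and mark has score $0$.

**(e) Gadgets, except those of stage $t$ at steps 0 and 1.** Within a track, all gates and all passing chain states have the level of the track's end. A skipping state $y^i$ is lower by $1/i$.

Reads have negative scores. In stages $s\le t$, their reward is at most $-70$ and their target has level at most $0$. In stage $t+1$, the reward plus the target's level is at most $-\Delta$. Skips not in use have score $-1/i$.

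At age $a<\lambda$, the pass of $y^{a+1}$ has score $1/(a+1)$. The other unused passes, and the gate's enter, have negative scores. The detour of an idle gate has score $0$, and so does the enter of a gate of age $\lambda$.

**(f) Gadgets of stage $t$ at step 0.** All their states have level $6-\Delta$, and only reads can have positive scores. In an active gadget, reads have score at least
$$(-200q+8-80q)-(6-\Delta)=120q+2.$$
In the other gadgets, they have score at most $(-300q-70)-(6-\Delta)=100q-76$.

**(g) Gadgets of stage $t$ at step 1.** In section $\iota$, the active gate has level $-80\iota$ and its chain states have level $-80\iota-2$. The gadgets before it have level $-80\iota$. The gadgets after it, and the section's end, have level $-80(\iota-1)$.

In the active gadget, the unique best actions are therefore the detour at the gate, the pass at $y^0$, and the skip at $y^i$ for $i\ge1$. Their scores are $80$, $82$ and $82-1/i$. In the other gadgets, reads have negative scores, detours have score $0$, and skips have score at most $80-1/i$.

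**Summary of steps 0–4.** Let $\alpha=\min_{c\in Z_{t+1}}\mathrm{pr}(c)$. By (a)–(g), and by Lemma 4 at step 2, every moving state takes its unique best action, and the scores are separated as follows.

| $p$ | 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| Scores of the $b$ moves | $>100q$ | $\ge80$ | $\ge20+\alpha$ | $>19$ | $\ge10$ |
| Scores at all other states | $\le100q$ | $<80$ | $<20+\alpha$ | $\le10$ | $\le6$ |

### 6.4 Part 4: Closing the new cycle, and the choice of $\eta$ and $\gamma$

Consider step 5. By (a)–(e), every action with a positive score at $\eta=0$ is one of the moves. The unused actions with score $0$ at $\eta=0$ are of four kinds, and all remaining scores are negative. We compute the scores of these four kinds exactly for $\eta>0$.

1. *The detour of an idle gate.* The two routes through the gadget have the same length and the same end. The score is $-\eta\cdot\text{penalty}<0$.
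2. *The enter of a gate of age $\lambda$.* For the same reason, the score is $\eta\cdot\text{penalty}>0$.
3. *Rest or mark in stage $t+1$.* The relays $U_{t+1}$ and $V_{t+1}$ use actions with the same target and the same reward. The score remains $0$.
4. *The chord of $z^0_{t-w+1}$.* Together with actions in use, it forms the cycle $\Gamma_t$. We sum the scores around this cycle, using $Lg=-\eta F_{t-1}$ and Lemma 5. The score of the chord is
$$-\eta F_t-Lg=\eta(F_{t-1}-F_t)=\eta/w>0.$$

Hence, for small $\eta>0$, the actions with a positive score at step 5 are exactly the $b$ moves.

There are finitely many phases. We can thus fix $\eta>0$ so that this conclusion, and the strict separations of Part 3, hold in all of them. At every step, each moving state then has a unique action of highest score, which is its action in the successor. This score is positive and strictly exceeds every score at a state that does not move.

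Scores are limits of advantages. So for all $\gamma$ sufficiently close to $1$, the same strict inequalities hold for the advantages, and Top-$b$-PI maps each $\pi_{t,p}$ to its successor.

Starting from $\pi_{w+1,0}$, the algorithm completes the phases $t=w+1,\dots,w(N^d-1)-2$. Since $w\ge2$ and $N^d\ge4$, it makes at least
$$6\big(w(N^d-2)-2\big)\ge N^d=N^{wq}$$
iterations. ∎

## 7 The worst case on deterministic MDPs (Proof of Corollary 1)

With $\tau_t\le1$, $\tau_r\le n$ and $m\le n^2$, Theorem 4 gives $\mathcal I(n,b)=\tilde O(n^7\Lambda_b)$.

For fixed $b\ge16$, this is $\tilde O(n^{b+7})$. Theorem 6 with $q=1$, $w=b-14$ and $N=\lfloor n/(c_0b^3)\rfloor$ gives the lower bound $\Omega(n^{b-14})$.

Now let $b\to\infty$ with $b=o(n)$. Then $\log\binom nb\sim b\log(n/b)$ and $\log n=o(b\log(n/b))$. The upper bound follows from $\Lambda_b\le b(en/b)^b$. For the lower bound, take
$$w=\left\lfloor\min\left(\sqrt b,\ \log\frac nb\right)\right\rfloor,\qquad q=\left\lfloor\frac{b-9}{w+5}\right\rfloor,\qquad N=\left\lfloor\frac n{c_0w^2b}\right\rfloor.$$
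These integers satisfy the hypotheses of Theorem 6 for large $n$, and we have $wq\sim b$ and $\log N\sim\log(n/b)$. Therefore
$$\log\mathcal I(n,b)\ge wq\log N=(1-o(1))\log\binom nb.\qquad∎$$

## References

- J. Fearnley. Exponential lower bounds for policy iteration. *ICALP*, 2010.
- J. Fearnley and R. Savani. The complexity of the simplex method. *STOC*, 2015.
- O. Friedmann. An exponential lower bound for the parity game strategy improvement algorithm as we know it. *LICS*, 2009.
- T. D. Hansen, H. Kaplan and U. Zwick. Dantzig's pivoting rule for shortest paths, deterministic MDPs, and minimum cost to time ratio cycles. *SODA*, 2014.
- I. Post and Y. Ye. The simplex method is strongly polynomial for deterministic Markov decision processes. *Mathematics of Operations Research*, 40(4), 2015.
- M. L. Puterman. *Markov Decision Processes*. Wiley, 1994.
- X. Qiao, J. Xu, X. Wang and T. Yao. Strongly polynomial multi-switch policy iteration via cycle gating. arXiv:2612.19503, 2026.
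- B. Scherrer. Improved and generalized upper bounds on the complexity of policy iteration. *Mathematics of Operations Research*, 41(3), 2016. arXiv:1306.0386.
- H. Zhong and Y. Ye. Policy iteration is not polynomial for deterministic Markov decision processes: the price of algorithmic anarchy. arXiv:2609.40147, 2026.
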